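# Proving Convergence of a Bandwidth-Limited Least Squares Algorithm by Averaging Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Martinez proposed a distributed algorithm for the least squares (LS) solution of linear algebraic equations (LAEs) of full column rank, in which only a scheduled part of the solution is updated at a time. Their main theorem gives exponential convergence when the schedule is spanning and periodic and every inner loop reaches perfect consensus. We give a short, self-contained proof. An orthogonal projector is the mean of the identity and a reflection, so a product of projectors is an average of nonexpansive matrices, one of which can be any prescribed factor. It therefore suffices to find one scheduled step that would shorten the present error. The proof needs no alternating projection theorem, compactness argument or estimate of intermediate displacements. It yields an explicit, though conservative, rate, and it applies whenever each coordinate is scheduled with bounded gaps. The same estimate gives the practical convergence theorem for inner loops with uniformly bounded errors.

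*Keywords:* Distributed algorithm, least squares solutions, products of projections, reflections.

## 1. Introduction

When a network of agents solves a large LAE, a complete estimate of the solution may not fit in one message. The algorithm of Liu and Martinez [1] lets the agents optimize a few coordinates at a time, in an order fixed by a schedule. It is easy to see that no exact step increases the residual, and that some step of the schedule would reduce it if taken immediately. The difficulty is that this step must wait its turn, and the steps before it may destroy its advantage. This note removes that difficulty by multiplying out a product.

*Literature review:* The inner loop of [1] is the consensus method of Wang, Zhou, Mou and Corless [2]. The outer loop is a block Gauss–Seidel iteration with possibly overlapping blocks, and such iterations are known to be alternating projections [3]. The proof in [1] derives a matrix recursion for the error, converts it to projections, and obtains convergence from Halperin's theorem [4]. A spectral radius argument then makes the convergence exponential.

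Halperin's theorem can be avoided in finite dimensions. The shortest earlier argument that we know is folklore. If a product of projectors preserves the length of a vector, then by induction along the trajectory every factor fixes that vector. Compactness of the unit sphere then gives an unspecified contraction factor. Quantitative proofs typically telescope the squared lengths of the steps and control their accumulated effect. See Badea, Grivaux and Müller [5] and, for a particularly short version, Anshu, Arad and Vidick [6, Lemma 2]. Other routes use induction on angles between subspaces [7] or exact identities for a sweep [3], including the recent work [8, 9].

The ingredients of our proof have precedents. Writing a projector as the mean of the identity and a reflection is standard in the theory of averaged operators [10], where one extracts a multiple of the *identity* from a product; see also [11]. We extract a prescribed *factor* instead. Our estimate for a single column is the usual greedy one, with the constant familiar from randomized Kaczmarz and coordinate descent methods [12, 13]. We have not found this combination in the literature, although something so elementary may have been noticed before.

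*Statement of contributions:* The contribution is a proof of [1, Theorem 1] under its original hypotheses of full column rank, perfect consensus, and a spanning periodic schedule. All interaction between the steps is handled by Lemma 1, which takes one expansion and one triangle inequality. The proof allows periodicity to be weakened to bounded gaps, an extension suggested in [1, Section 6]. We also deduce [1, Theorem 2], on bounded inner loop errors, with explicit constants. We do not improve the known rates for products of projections.

Section 2 states the setting and Section 3 recalls the algorithm. Section 4 contains the proofs, Section 5 gives a small example, and Section 6 compares the argument with earlier ones.

*Notation.* Let $\mathbb N$ be the positive integers, $\mathsf L:=\{1,\dots,l\}$ and $\mathsf N:=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{im}(A)$ for the range of $A$. The $j$-th column of $A$ is $a_j$. Index sets used as subscripts select subvectors and submatrices, and a colon selects all rows or all columns.

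## 2. Problem formulation

Let $A\in\mathbb R^{m\times n}$ have full column rank and let $b\in\mathbb R^m$. The LAE $Ax=b$ has a unique LS solution $x^*$, characterized by $Ax^*-b\perp\mathrm{im}(A)$. Let $\sigma>0$ be the smallest singular value of $A$ and put $\kappa:=\|A\|_F/\sigma\ge1$. Then

$$\sigma\|\delta\|\le\|A\delta\|\le\|A\|_F\|\delta\|\qquad\forall\,\delta\in\mathbb R^n. \tag{1}$$

The rows of $A$ and $b$ are partitioned among $l$ agents, with agent $i$ holding those indexed by $\Sigma(i)$. The agents form a connected undirected graph, in which agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$.

A schedule is a sequence of sets $\Omega(t)\subseteq\mathsf N$, $t\in\mathbb N$, with complements $\Omega^c(t)$. The sets may overlap. The hardware limits in [1] bound $|\Sigma(i)|$ and $|\Omega(t)|$, but these bounds play no part in the analysis. The hypotheses on the schedule are as follows.

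**Assumption 1** (Spanning)**.** *Every $j\in\mathsf N$ belongs to some $\Omega(t)$.*

**Assumption 2** (Periodicity)**.** *The sequence $\Omega$ has a period $T\in\mathbb N$.*

We use them only through their consequence

$$\Omega(t+1)\cup\dots\cup\Omega(t+T)=\mathsf N\qquad\forall\,t\ge0. \tag{2}$$

## 3. The distributed algorithm

All agents start from the same vector, $x^{(i)}(0)=x(0)$. At step $t$ of the outer loop, each agent keeps its entries in $\Omega^c(t)$. To replace the other entries, the network seeks the LS solution $z^*(t)$ of

$$A_{:,\Omega(t)}z=h(t),\qquad h_{\Sigma(i)}(t):=b_{\Sigma(i)}-A_{\Sigma(i),\Omega^c(t)}\,x^{(i)}_{\Omega^c(t)}(t-1). \tag{3}$$

This solution is unique because the columns of $A$ are independent.

The inner loop applies the iteration of [2] to (3). Write $B_i:=A_{\Sigma(i),\Omega(t)}$, let $\xi_i$ be agent $i$'s working copy of the scheduled entries, and let $y_i$ be an auxiliary vector of the same size. With $+$ marking updated values, the iteration in implicit form is

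$$\begin{aligned}
d_i(\xi_i^+-\xi_i)&=-B_i^\top\big(B_i\xi_i^+-h_{\Sigma(i)}(t)\big)-\sum_{j\in\mathcal N_i}(y_i^+-y_j),\\
d_i(y_i^+-y_i)&=\sum_{j\in\mathcal N_i}(\xi_i^+-\xi_j).
\end{aligned}$$

Its output $\xi_i$ becomes $x^{(i)}_{\Omega(t)}(t)$. (Solving for the updated values gives [1, (5)–(6)], except that the row factor $[\,I\;\;I\,]$ in the latter formula should apparently read $[\,I\;\;{-I}\,]$.)

*Perfect consensus* means that every inner loop is run to its limit and the agents then agree:

$$x^{(1)}(t)=\dots=x^{(l)}(t)=:x(t)\qquad\forall\,t\in\mathbb N. \tag{4}$$

The common limit $z$ of the $\xi_i$ is necessarily $z^*(t)$. Indeed, pass to the limit in the first update equation and sum over $i$. The terms in $y$ cancel because the graph is undirected. What remains is $\sum_iB_i^\top(B_iz-h_{\Sigma(i)}(t))=0$, the normal equation of (3).

Thus, under perfect consensus, $x(t)$ minimizes $\|Ax-b\|$ among the vectors that agree with $x(t-1)$ outside $\Omega(t)$. We call this an *exact step*.

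## 4. Convergence analysis

Let $P_t$ be the orthogonal projector onto $\mathrm{im}(A_{:,\Omega(t)})^\perp$, and set

$$q:=1-2^{-T}\kappa^{-2}\in[\tfrac12,1).$$

### 4.1. Convergence under perfect consensus

A product of projectors achieves a fixed fraction of the decrease that any one of its factors would achieve alone.

**Lemma 1.** *Let $Q_1,\dots,Q_T$ be orthogonal projectors on $\mathbb R^m$ and let $\theta:=2^{1-T}$. For every $s\in\{1,\dots,T\}$ and $v\in\mathbb R^m$,*

$$\|Q_T\cdots Q_1v\|\le\theta\|Q_sv\|+(1-\theta)\|v\|.$$

*Proof.* For each $r\ne s$ write $Q_r=\frac12(I+R_r)$, where the reflection $R_r:=2Q_r-I$ preserves lengths. Multiplying out expresses $Q_T\cdots Q_1$ as the mean of $2^{T-1}$ matrices of norm at most one. The matrix obtained by always choosing $I$ is $Q_s$. Apply the triangle inequality. □

The following statement contains the main theorem of [1].

**Theorem 1.** *Let $A$ have full column rank, and let the schedule satisfy Assumptions 1 and 2, or merely* (2)*. Under perfect consensus, $x(t)$ converges to $x^*$ exponentially. More precisely,*

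$$\|x(t)-x^*\|\le\kappa\,q^{\lfloor t/T\rfloor}\|x(0)-x^*\|\qquad\forall\,t\ge0.$$

*Proof.* An exact step makes $Ax(t)-b$ the shortest vector in $Ax(t-1)-b+\mathrm{im}(A_{:,\Omega(t)})$, which is $P_t(Ax(t-1)-b)$. Subtracting $Ax^*-b$, which $P_t$ fixes, gives the recursion also found in [1]:

$$A(x(t)-x^*)=P_t\,A(x(t-1)-x^*). \tag{5}$$

Now take any $v=A\delta$ and any $t\ge0$. By (1), $\|v\|^2=\delta^\top A^\top v\le\sigma^{-1}\|v\|\,\|A^\top v\|$, so

$$\sum_j(a_j^\top v)^2\ge\sigma^2\|v\|^2=\kappa^{-2}\|v\|^2\sum_j\|a_j\|^2 .$$

Hence some column satisfies $(a_j^\top v)^2\ge\kappa^{-2}\|v\|^2\|a_j\|^2$. By (2), this $j$ lies in $\Omega(s)$ for some $s\in\{t+1,\dots,t+T\}$, and then

$$\|P_sv\|\le\mathrm{dist}(v,\mathbb Ra_j)\le\sqrt{1-\kappa^{-2}}\,\|v\|\le\big(1-\tfrac12\kappa^{-2}\big)\|v\|.$$

Lemma 1, applied to this factor, gives

$$\|P_{t+T}\cdots P_{t+1}v\|\le q\|v\|\qquad\forall\,v\in\mathrm{im}(A),\ t\ge0. \tag{6}$$

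By (5) and (6), $\|A(x(t)-x^*)\|$ never increases and is multiplied by at most $q$ every $T$ steps. The claim follows from (1). □

### 4.2. Convergence under inexact consensus

If the inner loops stop early, the agents hold different vectors. Each agent's own trajectory is nevertheless a small perturbation of (5), so (6) applies again.

**Theorem 2.** *Let $A$ have full column rank and let the schedule satisfy* (2)*. Suppose that the agents start from a common $x(0)$, and that $\|x^{(i)}_{\Omega(t)}(t)-z^*(t)\|\le\bar\epsilon$ for all $i\in\mathsf L$ and $t\in\mathbb N$. Then, for all $i\in\mathsf L$ and $t\ge0$,*

$$\|x^{(i)}(t)-x^*\|\le\kappa\,q^{\lfloor t/T\rfloor}\|x(0)-x^*\|+\frac{(1+2\sqrt n)\,\kappa T}{1-q}\,\bar\epsilon .$$

*Proof.* The agents start in agreement, and they always overwrite the same entries with numbers within $\bar\epsilon$ of common values. Their vectors therefore differ by at most $2\bar\epsilon$ in each entry, and by at most $2\sqrt n\,\bar\epsilon$ in norm.

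Fix $i$, and put

$$v(t):=A(x^{(i)}(t)-x^*),\qquad \hat h(t):=b-A_{:,\Omega^c(t)}\,x^{(i)}_{\Omega^c(t)}(t-1).$$

By (3), the $k$-th entry of $h(t)-\hat h(t)$ has modulus at most $2\sqrt n\,\bar\epsilon\,\|A_{k,:}\|$. Hence $\|h(t)-\hat h(t)\|\le2\sqrt n\,\|A\|_F\,\bar\epsilon$.

Let $\hat x$ be the result of an exact step on $\Omega(t)$ from $x^{(i)}(t-1)$. The derivation of (5) gives $A(\hat x-x^*)=P_tv(t-1)$. By the LS property, $A_{:,\Omega(t)}\hat x_{\Omega(t)}=(I-P_t)\hat h(t)$ and $A_{:,\Omega(t)}z^*(t)=(I-P_t)h(t)$. Since $x^{(i)}(t)$ and $\hat x$ agree outside $\Omega(t)$,

$$v(t)-P_tv(t-1)=A_{:,\Omega(t)}\big(x^{(i)}_{\Omega(t)}(t)-z^*(t)\big)+(I-P_t)\big(h(t)-\hat h(t)\big).$$

The right side has norm at most $\mu:=(1+2\sqrt n)\|A\|_F\,\bar\epsilon$.

Later projections do not enlarge these perturbations. Thus $\|v(r)\|\le\|v(0)\|+T\mu$ for $0\le r<T$, and (6) gives $\|v(t+T)\|\le q\|v(t)\|+T\mu$ for all $t\ge0$. For $t=kT+r$ we obtain

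$$\|v(t)\|\le q^k\|v(0)\|+T\mu(1+q+\dots+q^k)\le q^k\|v(0)\|+\frac{T\mu}{1-q}.$$

The claim follows from (1). □

Since $q\ge\frac12$, we have $q^{\lfloor t/T\rfloor}\le2\lambda^t$ with $\lambda:=q^{1/T}\in(0,1)$. This puts the bound in the form stated in [1, Theorem 2].

## 5. Example

The following example shows how one step can spoil another, and that Lemma 1 can hold with equality. Let $a_1=(1,0)^\top$ and $a_2=(1,1)^\top$, and let the schedule alternate between $\{1\}$ and $\{2\}$. Then $T=2$ and

$$P_1=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad R_1=\begin{bmatrix}-1&0\\0&1\end{bmatrix},\qquad P_2=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

For $v=(1,1)^\top$ we have $P_2v=0$, so the second step would remove the whole error if it came first. In the scheduled order,

$$P_2P_1v=\tfrac12P_2v+\tfrac12P_2R_1v=\tfrac12(-1,1)^\top .$$

This vector has length $\frac12\|v\|$. Exactly half of the decrease survives, which is the fraction that Lemma 1 guarantees.

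## 6. Discussion and conclusion

The proof of Theorem 1 consists of the recursion (5), the choice of one useful column, and Lemma 1. Compared with [1], it dispenses with the permutation and pseudo-inverse formulas, Halperin's theorem and the spectral radius argument. Theorem 2 needs neither an auxiliary reference trajectory nor a result on input-to-state stability.

The short proofs reviewed in Section 1 also need (5) and the fact that the scheduled columns span $\mathrm{im}(A)$. They then follow the error through a period. The folklore proof does so by an induction on the case of equality, and still needs compactness to obtain a uniform factor. The proof in [6] uses repeated triangle inequalities, the Cauchy–Schwarz inequality and a telescoping sum. Lemma 1 replaces this part by a single expansion. The useful step is tested only on the error at the start of the period, and the contraction factor can be read off directly.

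The price is a poor constant. Our gap $1-q$ decays exponentially in $T$, whereas the bound of [6] loses only a polynomial factor, so that bound is preferable for estimating running times on long schedules. The theorems of [1] assert exponential decay without specifying a rate, and both are recovered in full.

## References

[1] S. Liu and S. Martinez, "Solving linear algebraic equations with limited computational power and network bandwidth," *Systems & Control Letters*, 2025. Statement and equation numbers refer to the manuscript version.

[2] X. Wang, J. Zhou, S. Mou, and M. J. Corless, "A distributed algorithm for least squares solutions," *IEEE Transactions on Automatic Control*, vol. 64, no. 10, pp. 4217–4222, 2019.

[3] J. Xu and L. Zikatanov, "The method of alternating projections and the method of subspace corrections in Hilbert space," *Journal of the American Mathematical Society*, vol. 15, no. 3, pp. 573–597, 2002.

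[4] I. Halperin, "The product of projection operators," *Acta Sci. Math. (Szeged)*, vol. 23, pp. 96–99, 1962.

[5] C. Badea, S. Grivaux, and V. Müller, "The rate of convergence in the method of alternating projections," arXiv:1006.2047, 2010.

[6] A. Anshu, I. Arad, and T. Vidick, "A simple proof of the detectability lemma and spectral gap amplification," arXiv:1602.01210, 2016.

[7] K. T. Smith, D. C. Solmon, and S. L. Wagner, "Practical and mathematical aspects of the problem of reconstructing objects from radiographs," *Bulletin of the American Mathematical Society*, vol. 83, pp. 1227–1270, 1977.

[8] R. Yu and J. Diakonikolas, "Tight convergence bounds for the classical Kaczmarz method," arXiv:2609.32034, 2026.

[9] J. Park, "A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization," arXiv:2612.49630.

[10] J.-B. Baillon, R. E. Bruck, and S. Reich, "On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces," *Houston Journal of Mathematics*, vol. 4, pp. 1–9, 1978.

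[11] C. Badea and Yu. I. Lyubich, "Geometric, spectral and asymptotic properties of averaged products of projections in Banach spaces," arXiv:1006.2052, 2010.

[12] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *Journal of Fourier Analysis and Applications*, vol. 15, pp. 262–278, 2009.

[13] D. Leventhal and A. S. Lewis, "Randomized methods for linear constraints: Convergence rates and conditioning," *Mathematics of Operations Research*, vol. 35, no. 3, pp. 641–654, 2010.
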